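# Resilient Constrained Consensus Without a Fault Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for resilient constrained consensus take a bound on the number of Byzantine neighbors as an input, and they can fail when this bound is too small or too large. This paper shows that the input can be removed. We consider synchronous time-varying networks whose agents hold closed constraint sets in a known box and know any upper bound on the network size times its connectivity period. One algorithm then reaches constrained consensus whenever a dimension-free redundancy condition holds for the attack that actually occurs. In the worst case, no algorithm tolerates one more Byzantine neighbor under this condition. For convex sets with a known regularity bound, a second algorithm converges exponentially, with a time constant exponential in the dimension. We also determine which finite families of fault assumptions one deterministic algorithm for anonymous agents can serve. With a size bound, they are exactly the totally ordered families. Without it, they are exactly the totally ordered families with at most two members.

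**Index Terms:** Constrained consensus; Byzantine agents; unknown fault bound.

## I. Introduction

In constrained consensus, each agent of a network holds a local set, and the agents use local communication to agree on a point common to all the sets [2]. Wang, Mou and Sundaram [1] studied this task when Byzantine agents attach themselves to the network. Their agents filter the received states using a bound $\kappa$ on the number of Byzantine neighbors. Redundancy in the network and in the constraints makes up for the honest information lost in the filter.

A four-agent example in [1, Fig. 2] shows what the filter costs. One agent has a constraint that the others lack, so the others discard its messages. Consensus fails, although the graph is complete and nobody is attacking. A cautious choice of $\kappa$ is therefore not a safe choice: $\kappa$ must be at least the strength of the attack and at most the redundancy of the system. The first number is chosen by the attacker. The second depends on every agent's constraint and on the robustness of the graph, which is coNP-complete to verify [7]. This paper asks whether the agents need to know either number.

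*Literature review:* Scalar resilient consensus with a known fault bound is characterized in [3], [4]. For the constrained problem, the verifiable condition in [1] requires redundancy proportional to $n\kappa$ in dimension $n$. Zhu *et al.* [5] treat complete graphs with a single feasible point, and Liu and Vaidya [6] treat agents that exchange entire sets. All these algorithms are given the fault bound.

Methods without a fault bound exist for unconstrained consensus [9], [10] and for agreement in fully connected systems [11], each under its own conditions. The closest result is that of Tseng, Vaidya and Bhandari [8]. They broadcast the value of an honest source by trying all thresholds and keeping the largest one that returns a value, knowing only the network size. That rule relies on there being a single correct answer. Constrained consensus may have many, and different thresholds can lead different agents to different ones.

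*Statement of Contributions:* Under the model of Section II, we prove the following.

1. Given only a size bound, one algorithm succeeds on every instance that is redundant for the actual attack (Theorem 1 and Corollary 1). The sets need not be convex. With no attack, strong connectivity suffices.
2. For convex sets with a known regularity bound, the same tolerance is achieved with exponential convergence (Theorem 2).
3. We classify the finite families of agent-dependent fault bounds that one deterministic algorithm can serve, with and without a size bound (Theorem 3). In particular, the size bound cannot be dropped from item 1.
4. The tolerance is exact in the worst case. On every static instance with at least two feasible points, it is at least that of any tuned algorithm that preserves unanimity (Theorem 4).

Overestimating the size bound costs time and communication but never correctness, which distinguishes it from the fault bound.

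Several ingredients are borrowed. Trying all thresholds comes from [8]. The device of Section III adapts the fault-free MinMax rule of Charron-Bost and Moran [12], using threshold tests as in [6], [8]. Searching along a space-filling curve is standard in global optimization [13]. The impossibility proofs use indistinguishable scenarios [15] and the unrolling of anonymous networks [16]. The new step in the algorithm is a coupling of the thresholds under which those that are too low cannot prevent agreement and those that are too high cannot undo it.

Section II formulates the problem, and Section III introduces the basic device. Section IV presents the algorithms and Section V the matching limits. Section VI gives examples, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\|\cdot\|$ is the maximum norm. Let $\Omega=[0,1]^n$. A clique is a set of agents that all listen to one another.

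## II. Problem Formulation

### A. Constrained Consensus Under Attack

The normal agents $\mathcal V=\{1,\dots,m\}$ communicate in synchronous rounds $t=1,2,\dots$ over directed graphs $\mathbb G(t)$. Let $\mathcal N_i(t)$ be the set of normal in-neighbors of agent $i$, excluding $i$.

Agent $i$ holds a closed set $\mathcal X_i\subseteq\Omega$; any known box can be scaled into $\Omega$. For $y\in\mathbb R^n$, it can compute a nearest point $\mathcal P_i(y)\in\mathcal X_i$, and hence the distance $d_i(y)=|y-\mathcal P_i(y)|$. Write $\mathcal X_S=\bigcap_{i\in S}\mathcal X_i$ and assume $\mathcal X=\mathcal X_{\mathcal V}\neq\emptyset$. An algorithm *succeeds* if, for all initial outputs $x_i(0)\in\mathcal X_i$, there is an $x^*\in\mathcal X$ such that

$$x_i(t)\in\mathcal X_i\ \text{ for all } t,\qquad \lim_{t\to\infty}x_i(t)=x^*,\qquad i\in\mathcal V. \tag{1}$$

As in [1], agent $i$ also hears from a time-varying set $\mathcal M_i(t)$ of Byzantine neighbors, which it cannot tell from normal ones. They may know everything and may send different messages to different agents. Malformed messages are ignored. Algorithms are deterministic and use real arithmetic, and agents have no identifiers.

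Fault bounds may differ between agents. Each agent knows its own *type*, for instance its level of protection. A *profile* $\kappa$ assigns a nonnegative integer to each type, and $\kappa_i$ denotes its value at the type of $i$. An attack is *$\kappa$-bounded* if $|\mathcal M_i(t)|\le\kappa_i$ for all $i$ and $t$. Constant profiles are identified with integers. Profiles are ordered entrywise, and a totally ordered family is called a *chain*.

### B. Redundancy

An *instance* consists of the graphs, the types and the constraint sets. A *window* is any $B$ consecutive rounds, where the period $B$ is fixed for the instance. Static graphs have $B=1$.

**Definition 1** (Insulated set). A nonempty $S\subseteq\mathcal V$ is *$\kappa$-insulated* in a window if $|\mathcal N_i(t)\setminus S|\le\kappa_i$ for all $i\in S$ and all $t$ in that window.

When no window is named, we mean insulated in some window.

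**Definition 2** (Redundancy). An instance is *$\kappa$-redundant* if the following hold in every window.

**a.** *[Network]* Any two $\kappa$-insulated sets intersect.

**b.** *[Constraints]* Every $\kappa$-insulated set $S$ satisfies $\mathcal X_S=\mathcal X$.

For a static graph and an integer $\kappa$, condition **a** is $(\kappa+1)$-robustness of the normal network [3]. Lowering $\kappa$ preserves redundancy. For $m\ge2$, let $\rho$ be the largest integer for which the instance is $\rho$-redundant, with $\rho=-1$ if there is none. Since singletons are $(m-1)$-insulated, $\rho\le m-2$.

### C. The Problem: One Algorithm for Many Fault Bounds

**Definition 3.** An algorithm *serves* a family $\mathcal K$ of profiles if, for every $\kappa\in\mathcal K$, it succeeds on every $\kappa$-redundant instance under every $\kappa$-bounded attack. The agents know $\mathcal K$ but not $\kappa$. An algorithm *with a size bound* is also given a common integer $H\ge mB$, and must work for every such $H$.

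The problem is to decide which families can be served. Designing for the largest profile in $\mathcal K$ is not enough, because the instance may be redundant only for a smaller one.

## III. A Device for Tracking the Smallest Normal Value

A *tracker* is specified by a profile $\ell$ of thresholds, a cap $\Lambda\le\infty$, local maps $f_i$ with $f_i(s)\ge s$, and local inputs $w_i(t)$. An absent input is $-\infty$.

Agent $i$ stores two numbers $a_i$ and $b_i$, with $a_i(0)\le\Lambda$, and sends both in every round. Let $U_i(t)$ be the $(\ell_i+1)$th largest $a$-value that it receives in round $t$, and $D_i(t)$ the $(\ell_i+1)$th smallest $b$-value. If it receives at most $\ell_i$ messages, set $U_i(t)=-\infty$ and $D_i(t)=+\infty$. The updates are

$$a_i(t)=\min\big\{\Lambda,\ \max\{f_i(a_i(t-1)),\,U_i(t),\,w_i(t)\}\big\}, \tag{2}$$

$$b_i(t)=\min\{b_i(t-1),\,D_i(t)\}. \tag{3}$$

Time is divided into *blocks*. At the start of each block, $b_i$ is reset to $a_i$. Its value at the end of the block is the *block output* $\hat b_i$. Under any attack, $a_i$ is nondecreasing and $\hat b_i\le\Lambda$.

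A real number $\beta\le\Lambda$ is a *barrier* if, for all $i\in\mathcal V$,

$$a_i(0)\le\beta,\qquad w_i(t)\le\beta\ \text{ for all } t,\qquad f_i(s)\le\beta\ \text{ whenever } s\le\beta.$$

Let $\underline a(t)=\min_{i\in\mathcal V}a_i(t)$. The following lemma is proved in the Appendix.

**Lemma 1.** Suppose the attack is $\ell$-bounded and $\beta$ is a barrier. Consider a block of rounds $t_0+1,\dots,t_1$.

**a.** *[Safety]* The cap in (2) never takes effect, $a_i(t)\le\beta$ for all $t$, and $\underline a(t_0)\le\hat b_i\le\beta$.

**b.** *[Tracking]* If the instance is $\ell$-redundant and $t_1-t_0\ge mB$, then $\hat b_i\le\underline a(t_1)$ for all $i$.

**c.** *[Rest]* If $t_1-t_0\ge mB$ and $\underline a(t_0)=\underline a(t_1)=\theta$, then $f_i(\theta)=\theta$ for all $i$ in some $\ell$-insulated set.

**d.** *[Limit]* If the $f_i$ are continuous and $\alpha=\lim_t\underline a(t)$, then $f_i(\alpha)=\alpha$ for all $i$ in some $\ell$-insulated set.

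## IV. Constrained Consensus Without a Fault Bound

### A. The Algorithm

The Hilbert curve maps $[0,1]$ onto $\Omega$ and is Hölder continuous with exponent $1/n$ [13]. Traversing it back and forth gives a map $\gamma:\mathbb R\to\Omega$ of period $1$, with $\gamma([0,1))=\Omega$ and

$$|\gamma(s)-\gamma(s')|\le L|s-s'|^{1/n}$$

for a constant $L$ depending only on $n$. Define

$$f_i(s)=s+\big(d_i(\gamma(s))/L\big)^n. \tag{4}$$

This map is continuous, and $f_i(s)=s$ exactly when $\gamma(s)\in\mathcal X_i$. If $s\le\beta$ and $\gamma(\beta)\in\mathcal X_i$, then $d_i(\gamma(s))\le L(\beta-s)^{1/n}$. Hence

$$s\le\beta,\quad \gamma(\beta)\in\mathcal X_i\quad\Longrightarrow\quad f_i(s)\le\beta. \tag{5}$$

In words, an agent advances along the curve without ever passing a point of its own set.

> **Algorithm 1** (agent $i$).
>
> **Input:** a chain $\kappa^0\le\dots\le\kappa^K$ and a size bound $H$.
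>
> 1. Set $a_i^k=c_i^k=0$ for $k=0,\dots,K$, and let $c_i^{-1}\equiv0$.
> 2. Run $K+1$ trackers in parallel, with the maps (4) and blocks of $H$ rounds. Level $k$ has thresholds $\kappa^k$, cap $k+1$ and input $w_i(t)=c_i^{k-1}(t-1)$.
> 3. At the end of each block, set $c_i^k\leftarrow\max\{c_i^k,\hat b_i^k\}$ for every $k$.
> 4. In every round, output $x_i(t)=\mathcal P_i(\gamma(c_i^K(t)))$.

The attacker may control the levels whose thresholds are too low, but it can only push them forward, and only as far as their caps. The correct level still has a full period of the curve in which to find a feasible point. Higher levels may be unable to reach agreement by themselves, but they keep an agreement that is handed to them.

### B. Main Result

**Theorem 1** (Every finite chain can be served). Suppose that, for some $k^*\in\{0,\dots,K\}$, the attack is $\kappa^{k^*}$-bounded and the instance is $\kappa^{k^*}$-redundant. If $H\ge mB$, then Algorithm 1 achieves (1).

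**Proof of Theorem 1:**

*Levels below $k^*$.* We use only the bound $c_i^{k^*-1}(t)\le k^*$, which holds under any attack.

*Level $k^*$.* By periodicity, there is a $\beta\in[k^*,k^*+1)$ with $\gamma(\beta)\in\mathcal X$. By (5) and the preceding bound, $\beta$ is a barrier. Let $\alpha=\lim_t\underline a^{k^*}(t)$, so that $0\le\alpha\le\beta$.

Lemma 1**d** gives a $\kappa^{k^*}$-insulated set $S$ with $\gamma(\alpha)\in\mathcal X_S$. By Definition 2**b**, $\gamma(\alpha)\in\mathcal X$. By Lemma 1**a** and **b**, every block satisfies

$$\underline a^{k^*}(t_0)\le\hat b_i^{k^*}\le\underline a^{k^*}(t_1)\le\alpha. \tag{6}$$

Therefore $c_i^{k^*}(t)$ increases to $\alpha$ for every $i\in\mathcal V$.

*Levels above $k^*$.* Let $k>k^*$, and suppose that $c_i^{k-1}(t)$ increases to $\alpha$ for every $i$. Since $\gamma(\alpha)\in\mathcal X$ and $\alpha\le k+1$, (5) shows that $\alpha$ is a barrier for level $k$. The attack is $\kappa^k$-bounded, so Lemma 1**a** applies; it needs no redundancy. It gives

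$$c_i^{k-1}(t-1)\le a_i^k(t)\le\alpha,\qquad \underline a^k(t_0)\le\hat b_i^k\le\alpha.$$

Thus $\underline a^k(t)\to\alpha$, and $c_i^k(t)$ increases to $\alpha$.

By induction, $\gamma(c_i^K(t))\to x^*:=\gamma(\alpha)$. Since $x^*\in\mathcal X_i$, we have $|\mathcal P_i(y)-y|\le|x^*-y|$ for all $y$. Hence $x_i(t)\to x^*$. ∎

Since $\rho<H$, taking the constant profiles $0,1,\dots,H$ gives the following.

**Corollary 1** (No fault bound is needed). Let $m\ge2$ and $H\ge mB$. With the chain $0,1,\dots,H$, Algorithm 1 succeeds whenever each agent has at most $\rho$ Byzantine neighbors in each round. It is given neither $\rho$ nor the strength of the attack. In each round, an agent broadcasts $2H+2$ numbers and computes $H+2$ projections.

### C. Exponential Convergence

Theorem 1 gives no rate. To obtain one, we add an error bound of the kind used in [5].

**Assumption 1** (Regularity for a profile $\kappa$). The sets $\mathcal X_i$ are convex. The agents know a $\mu\in(0,1]$ such that, for every $\kappa$-insulated $S$ and every $y\in\mathbb R^n$,

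$$\max_{i\in S}d_i(y)\ge\mu\,\mathrm{dist}(y,\mathcal X).$$

For a $\kappa$-redundant convex instance, some such $\mu$ exists if the sets are polytopes or if $\mathcal X$ has an interior point [17]. Any smaller positive value may be used. Set

$$g=\lceil16\sqrt n/\mu\rceil,\qquad C=2g+1,\qquad N=C^n,\qquad E=\big\lceil\log_2\big(4(4C^2)^K\big)\big\rceil.$$

Each agent holds a working point $y_i\in\mathbb R^n$. An *epoch* with thresholds $\ell$ and radius $r$ has two steps, both with blocks of $H$ rounds.

*Step 1.* In parallel for each coordinate, run a tracker for $4g$ blocks with $f_i(s)=s$, no cap and no input, starting from that coordinate of $y_i$. Replace the coordinate by the average of the block outputs.

*Step 2.* List the grid $(r/g)\{-g,\dots,g\}^n$ in a fixed order as $u_0=0,u_1,\dots,u_{N-1}$. Agent $i$ *accepts* the index $s$ if $d_i(y_i+u_s)\le\sqrt n\,r/g$. Let $f_i(s)=s$ if it accepts $s$, and $f_i(s)=s+1$ otherwise. Run a tracker for $6N$ blocks, starting from $0$, with cap $N-1$ and no input. Received values are rounded into $\{0,\dots,N-1\}$. At the end, add to $y_i$ the average of $u_{\hat b_i}$ over the blocks.

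> **Algorithm 2** (agent $i$).
>
> **Input:** a chain $\kappa^0\le\dots\le\kappa^K$, a size bound $H$, and $\mu$.
>
> Set $y_i=v_i=(\tfrac12,\dots,\tfrac12)$ and $R=\tfrac12$. Output $x_i=\mathcal P_i(v_i)$ in every round, and repeat the following *sweep*.
>
> 1. For $k=0,\dots,K$ in turn, perform *stage* $k$. Let $R_k=(4C)^kR$. If $\|y_i-v_i\|>R_k$, reset $y_i\leftarrow v_i$. Then run $E$ epochs with thresholds $\kappa^k$ and radii $2R_k,\ R_k,\ R_k/2,\dots$
> 2. Set $v_i\leftarrow y_i$ and $R\leftarrow R/2$.

**Theorem 2** (Exponential convergence). Suppose the hypotheses of Theorem 1 hold and Assumption 1 holds for $\kappa^{k^*}$. Then Algorithm 2 achieves (1), and

$$|x_i(t)-x^*|\le\sqrt n\,(4C)^{K+1}\,2^{-\lfloor t/T\rfloor},\qquad T=(K+1)E(4g+6N)H.$$

The proof uses the following lemma, proved in the Appendix.

**Lemma 2.** Suppose the attack is $\ell$-bounded, and an epoch with thresholds $\ell$ and radius $r$ starts with $\|y_i-z\|\le\delta$ for all $i$, where $z\in\mathcal X$.

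**a.** *[Safety]* The epoch ends with $\|y_i-z\|\le\delta+r$. If $r\ge g\delta$, it ends with $\|y_i-z\|\le\delta$.

**b.** *[Progress]* Suppose also that $\delta\le r$, the instance is $\ell$-redundant, and Assumption 1 holds for $\ell$. Then there is a $z'\in\mathcal X$ such that the epoch ends with $\|y_i-z'\|\le r/2$ for all $i$.

**Proof of Theorem 2:** Distances are measured in $\|\cdot\|$. We first establish the following fact.

(S) If the epochs of a stage $k\ge k^*$ start with all $y_i$ within $\delta$ of a point of $\mathcal X$, they end with all $y_i$ within $C\delta$ of that point.

By Lemma 2**a**, the epochs of radius at least $g\delta$ preserve the bound $\delta$. The radii of the remaining epochs sum to at most $2g\delta$, which proves (S).

Suppose a sweep starts with every $v_i$ within $R$ of some $z\in\mathcal X$. This holds for the first sweep. Whatever happens in earlier stages, the reset rule ensures that the epochs of stage $k^*$ start within $R_{k^*}+R\le2R_{k^*}$ of $z$. By (S), they end within $2CR_{k^*}$ of $z$. By $E$ applications of Lemma 2**b**, they also end within

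$$\varepsilon=2^{-E}\cdot2R_{k^*}\le\frac{R}{2C^K}$$

of a common point $z'\in\mathcal X$. It follows that $\|z'-v_i\|\le2CR_{k^*}+3R/2$. So every point within $R/2$ of $z'$ lies within

$$2CR_{k^*}+2R\le(4C)^{k^*+1}R \tag{7}$$

of every $v_i$.

By (7), (S) and induction, no reset occurs after stage $k^*$, and each stage $k\ge k^*$ ends within $C^{k-k^*}\varepsilon\le R/2$ of $z'$. The next sweep therefore satisfies our hypothesis with $z'$ and $R/2$. By (7), each $v_i$ has moved by at most $(4C)^{K+1}R$.

After $p$ sweeps, $R=2^{-p-1}$, and all later movement of $v_i$ totals at most $(4C)^{K+1}2^{-p}$. Thus each $v_i$ converges. Since $R\to0$, the limits coincide and belong to $\mathcal X$. The stated bound follows because $\mathcal P_i$ is nonexpansive in the Euclidean norm and fixes $x^*$. ∎

**Remark 1.** If the profile is known, a single epoch halves the radius. A sweep takes $(K+1)E=O((K+1)^2\log C)$ epochs, so not knowing the profile costs only a polynomial factor in $T$. The factor $N$, which is exponential in $n$, comes from the grid search and is not claimed to be optimal. □

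## V. What the Agents Must Know

The counterexamples below use static graphs, and the agents we construct hold either $\Omega$ or a single point. We will use two immediate facts about a $\kappa$-insulated set $S$.

- **(F1)** If $i\in S$ has more than $\kappa_i$ normal in-neighbors in a set $A$, then $S$ meets $A$.
- **(F2)** If $S$ meets a clique whose members have $\kappa_i\le h$, then $S$ omits at most $h$ of its members.

Given $h$, a *pin* $Q_y$ is a clique of $2h+1$ agents that all hold $\{y\}$ and listen to nobody else. Suppose that $\mathcal X=\{y\}$, that $\kappa_i\le h$ on $Q_y$, and that every $\kappa$-insulated set meets $Q_y$. By (F2), each such set contains a majority of $Q_y$, so the instance is $\kappa$-redundant. A Byzantine pin simply runs the algorithm as a normal pin would.

### A. Which Families Can Be Served

**Theorem 3** (Classification). Let $\mathcal K$ be a finite nonempty family of profiles.

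**a.** Some algorithm with a size bound serves $\mathcal K$ if and only if $\mathcal K$ is a chain.

**b.** Some algorithm without a size bound serves $\mathcal K$ if and only if $\mathcal K$ is a chain and $|\mathcal K|\le2$.

**Proof of Theorem 3:** Theorem 1 gives sufficiency in **a**. The other claims follow from the three steps below. Fix distinct points $y,y'\in\Omega$.

*Step 1: Two incomparable profiles cannot be served, even with a size bound.*

Let $\kappa(p)<\kappa'(p)$ and $\kappa'(q)<\kappa(q)$ for types $p$ and $q$, and let $h$ be the largest of these four numbers. Take pins $Q_y,Q_{y'}$ of type $p$ and a clique $W$ with $h+1$ agents of each of the two types, all holding $\Omega$. Each type-$p$ agent of $W$ listens to $\kappa(p)+1$ members of $Q_y$. Each type-$q$ agent listens to $\kappa'(q)+1$ members of $Q_{y'}$. Run the algorithm on this network, with $H$ equal to its total size.

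If $Q_{y'}$ is regarded as Byzantine, the attack is $\kappa$-bounded. A $\kappa$-insulated set that meets $W$ contains a type-$p$ agent of $W$ by (F2), so it meets $Q_y$ by (F1). The normal instance is therefore $\kappa$-redundant, and $W$ must converge to $y$. If instead $Q_y$ is regarded as Byzantine, the same argument with $\kappa'$ shows that $W$ converges to $y'$ in the same execution. This is a contradiction.

*Step 2: Two profiles $\kappa^0\le\kappa^1$ can be served without a size bound.*

Modify Algorithm 1, with $K=1$, in three ways. Use blocks of lengths $1,2,3,\dots$. Give level $1$ the input $a_i^0(t-1)$. Output $\mathcal P_i(\gamma(\hat b_i^1))$ for the most recent block.

If the true profile is $\kappa^1$, then level $1$ has a barrier in $[1,2)$, because $a_i^0\le1$. As in Theorem 1, the limit $\alpha$ of $\underline a^1$ satisfies $\gamma(\alpha)\in\mathcal X$. Inequality (6) holds for all blocks of length at least $mB$, so $\hat b_i^1\to\alpha$.

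If the true profile is $\kappa^0$, let $\beta\in[0,1)$ be the least nonnegative number with $\gamma(\beta)\in\mathcal X$. It is a barrier for level $0$. By Lemma 1**d** and Definition 2**b**, the limit $\alpha\le\beta$ of $\underline a^0$ satisfies $\gamma(\alpha)\in\mathcal X$, so $\alpha=\beta$. Thus every $a_i^0$ increases to $\beta$. Then $\beta$ is a barrier for level $1$, and Lemma 1**a** gives $a_i^1\to\beta$ and $\hat b_i^1\to\beta$.

In both cases, (1) follows.

*Step 3: Three distinct profiles $\kappa^0\le\kappa^1\le\kappa^2$ cannot be served without a size bound.*

Suppose some algorithm serves them. Choose types $p,q$, possibly equal, with $\kappa^0(p)<\kappa^1(p)$ and $\kappa^1(q)<\kappa^2(q)$. Let $h=\max\{\kappa^2(p),\kappa^2(q)\}\ge1$. Every agent below has one of these types. Agents holding $\Omega$ all have the same initial output.

For $z\in\{y,y'\}$, let $A_z$ be a clique of $2h+1$ type-$p$ agents holding $\Omega$, each listening also to $\kappa^0(p)+1$ members of a pin $Q_z$. By (F1), the network $A_z\cup Q_z$ is $\kappa^0$-redundant, so $A_z$ converges to $z$. From now on, regard $Q_z$ as Byzantine. This is a $\kappa^1$-bounded attack on $A_z$, and $A_z$ still converges to $z$.

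A *source* is a finite static network with the following properties:

- Its normal agents hold $\Omega$, and each such agent $i$ has more than $\kappa_i^1$ normal in-neighbors.
- It is subject to a specified $\kappa^1$-bounded attack.
- It has a distinguished set $F$ of $\kappa^1(q)+1$ normal agents.

For example, $A_y$ is a source for any choice of $F$. Let $W$ be a separate clique of $2h+1$ type-$q$ agents holding $\Omega$. To *attach* $W$ to a source is to let every agent of $W$ listen to all of $F$. This does not affect the source.

*Claim.* Given a source, a time $\tau$ and $z\in\{y,y'\}$, there is a new source whose distinguished agents send the same messages in rounds $1,\dots,\tau$, and such that $W$, when attached to it, converges to $z$.

To prove the claim, make copies $(u,j)$, $0\le j\le\tau$, of each normal agent $u$ of the given source, and add a fresh $A_z$ with its Byzantine pin. For $j\ge1$, the copy $(u,j)$ listens to $(v,j-1)$ for each normal in-neighbor $v$ of $u$, and it receives the Byzantine messages that $u$ received. Each $(u,0)$ listens to all of $A_z$. The new distinguished set is $F\times\{\tau\}$. This network is a source.

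By induction on $t$, the copy $(u,j)$ has the same state as $u$ after round $t$ whenever $t\le j$. Here we use that agents have neither identifiers nor a size bound. The required messages therefore agree.

Now attach $W$. By repeated use of (F1), every $\kappa^1$-insulated set meets $A_z$. By (F2), any two such sets intersect. All constraints equal $\Omega$, so the instance is $\kappa^1$-redundant, and all its normal agents have a common limit. Since $A_z$ hears only from itself and $Q_z$, that limit is $z$. This proves the claim.

Apply the claim repeatedly, with $z$ alternating between $y$ and $y'$. After the $j$th application, choose a time $\tau_j>\tau_{j-1}$ at which all outputs of $W$ are within $|y-y'|/3$ of the current $z$, and use $\tau=\tau_j$ next. The messages of the distinguished agents up to round $\tau_j$ never change afterwards. In the limit, they define $\kappa^1(q)+1$ infinite message sequences.

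Finally, let $W$ be the entire normal network, and let Byzantine neighbors send it these sequences. The instance is $\kappa^2$-redundant by (F2). The attack is $\kappa^2$-bounded because $\kappa^1(q)+1\le\kappa^2(q)$. Yet the outputs at the times $\tau_j$ are alternately near $y$ and near $y'$, so they do not converge. This is a contradiction. ∎

### B. Optimality of the Tolerance

In this subsection, profiles are integers. An algorithm *preserves unanimity at level $\kappa$* if, in every network and under every $\kappa$-bounded attack, normal agents that all start at one point of $\mathcal X$ converge to that point. This property holds for any update that projects a convex combination of normal states, as the update of [1] does.

**Theorem 4** (Optimality).

**a.** For each $\kappa\ge0$, no algorithm succeeds on all $\kappa$-redundant instances under all $(\kappa+1)$-bounded attacks.

For the next two parts, fix any static instance with $m\ge2$ and $|\mathcal X|\ge2$.

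**b.** An algorithm that preserves unanimity at a level $\kappa>\rho$ fails on this instance even when there is no attack.

**c.** An algorithm that serves $\{\rho+1\}$ fails on this instance under some $(\rho+2)$-bounded attack. If it uses a size bound, this holds for every $H\ge m+2\rho+3$.

**Proof of Theorem 4:** For **a**, take $h=\kappa$ and $y\ne y'$. Let one agent holding $\Omega$ listen to $\kappa+1$ members of each of $Q_y$ and $Q_{y'}$. If either pin is regarded as Byzantine, the remaining instance is $\kappa$-redundant and the attack is $(\kappa+1)$-bounded. The agent would have to converge to both points.

For **b** and **c**, let $\kappa>\rho$, with $\kappa=\rho+1$ in **c**. The instance is not $\kappa$-redundant, so one of two cases occurs:

- Some $\kappa$-insulated $S$ admits a point $y\in\mathcal X_S\setminus\mathcal X$.
- There are two disjoint $\kappa$-insulated sets, to which we assign distinct points of $\mathcal X$.

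In either case, it suffices to drive a $\kappa$-insulated set $S$ to a prescribed $y\in\mathcal X_S$ by acting only on $S$, whatever the other agents do.

For **b**, start all agents of $S$ at $y$. Their execution is also one in which $S$ is the whole normal network and $\mathcal V\setminus S$ mounts a $\kappa$-bounded attack. Hence they converge to $y$.

For **c**, take $h=\kappa$ and let each agent of $S$ listen to $\kappa+1$ members of a Byzantine pin $Q_y$. The resulting execution is also one in which $S\cup Q_y$ is normal and $\mathcal V\setminus S$ mounts a $\kappa$-bounded attack. That instance has at most $m+2\kappa+1$ agents and feasible set $\{y\}$, and it is $\kappa$-redundant by (F1). Hence $S$ converges to $y$. ∎

By **b**, no choice of parameter lets a unanimity-preserving filter work at a level above $\rho$ on such an instance. Corollary 1 attains $\rho$ without making that choice.

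**Remark 2.** Our algorithms ignore the initial outputs. The validity of the limit comes from the constraints, as in agreement with external validity [14]. One cannot also require the limit to lie in the convex hull of the initial outputs.

To see this, take two unconstrained cliques of three agents, starting at different points and joined by one edge in each direction. Each clique alone is $1$-redundant and could be under a $1$-bounded attack, so it would have to keep its starting point. Together they form an attack-free $0$-redundant instance, so they must agree. □

## VI. Examples

*No attack.* If the union of the graphs over each window is strongly connected, the only $0$-insulated set is $\mathcal V$. The instance is then $0$-redundant for any constraints with a common point. Algorithm 1 thus solves the classical problem of [2] for sets in a known box, including the four-agent situation of [1, Fig. 2].

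*Networks with a complete core.* The design in [1, Corollary 1] has a clique of $f\ge2n\bar\kappa+1$ agents. Every nonempty set disjoint from this clique has a member with more than $n\bar\kappa$ in-neighbors outside the set, and any $f-n\bar\kappa$ of the constraints intersect in $\mathcal X$. An $n\bar\kappa$-insulated set must meet the clique, so by (F2) it contains at least $f-n\bar\kappa>f/2$ of its members. Hence $\rho\ge n\bar\kappa$.

For sets in a known box, Algorithm 1 therefore tolerates $n\bar\kappa$ Byzantine neighbors per agent on these instances, without being given a fault bound. The guarantee in [1] is for $\bar\kappa$ neighbors, with $\bar\kappa$ given.

## VII. Conclusion

Resilient constrained consensus does not require the agents to know the strength of the attack. For closed sets in a known box, a size bound lets one algorithm use all the redundancy of the instance, and convex sets with a known regularity bound also admit an exponential rate. A finite family of fault assumptions can be served exactly when it is totally ordered. For anonymous agents without a size bound, it must also have at most two members.

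We have not determined the best dependence of the rate on the dimension. We have also left open whether unique identifiers can replace the size bound, and whether the results extend to asynchronous networks.

## Appendix

### Proof of Lemma 1

**a.** At least one of the $\ell_i+1$ largest $a$-values received by $i$ is normal. Thus $U_i(t)\le\max_{j\in\mathcal V}a_j(t-1)$. By induction, all three terms of the maximum in (2) are at most $\beta\le\Lambda$.

Similarly, $D_i(t)\ge\min_{j\in\mathcal V}b_j(t-1)$, so no normal $b$-value falls below $\underline a(t_0)$ during the block. Finally, $\hat b_i\le a_i(t_0)\le\beta$.

**b.** Let $\theta=\underline a(t_1)$. For $t_0\le t\le t_1$, define

$$S(t)=\{i:a_i(t)\le\theta\},\qquad S'(t)=\{i:b_i(t)>\theta\},$$

where $b_i(t_0)=a_i(t_0)$ and $b_i(t_1)=\hat b_i$. These sets partition $\mathcal V$ at time $t_0$, and both can only shrink. They therefore remain disjoint. Also, $S(t)$ is never empty.

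If $S(t)$ does not change across a window, it is $\ell$-insulated in that window. Indeed, a member with $\ell_i+1$ normal in-neighbors outside it would have $U_i>\theta$ and would leave. Likewise, if $S'(t)$ is nonempty and does not change across a window, it is $\ell$-insulated there. A member with $\ell_i+1$ normal in-neighbors outside it would have $D_i\le\theta$ and would leave.

Suppose $S'(t_1)\ne\emptyset$. By Definition 2**a**, the sum $|S(t)|+|S'(t)|$ must drop across each of $m$ disjoint windows in the block. This is impossible, since it starts at $m$ and stays positive. Hence $\hat b_i\le\theta$ for all $i$.

**c.** In this case, $S(t)=\{i:a_i(t)=\theta\}$ throughout the block. This set shrinks at most $m-1$ times, so it is unchanged across some window, and it is $\ell$-insulated there as in **b**. Its members keep the value $\theta$ during that window, so (2) gives $f_i(\theta)=\theta$.

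**d.** Each $a_i(t)$ increases to a limit $\alpha_i\le\beta$, and $\alpha=\min_i\alpha_i$. For all large $t$, the set $\{i:a_i(t)\le\alpha\}$ equals $S=\{i:\alpha_i=\alpha\}$. As in **b**, $S$ is $\ell$-insulated. For $i\in S$, passing to the limit in $a_i(t)\ge f_i(a_i(t-1))$ gives $\alpha\ge f_i(\alpha)\ge\alpha$. ∎

### Proof of Lemma 2

**a.** In Step 1, the largest initial normal value of a coordinate is a barrier. By Lemma 1**a**, all block outputs lie between the smallest and largest initial normal values. Step 1 therefore preserves the bound $\|y_i-z\|\le\delta$.

Step 2 moves each point by at most $r$. If $r\ge g\delta$, then $d_i(y_i)\le\sqrt n\,\delta\le\sqrt n\,r/g$, so every agent accepts the index $0$. This index is then a barrier. All block outputs are $0$, and nobody moves.

**b.** In each block of Step 1, all normal outputs lie in $[\underline a(t_0),\underline a(t_1)]$, by Lemma 1**a** and **b**. The lengths of these intervals sum to at most $2r$. After averaging over the $4g$ blocks, we have

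$$\|y_i-y_1\|\le\frac r{2g}\le\frac r{32},\qquad\|y_i-z\|\le r. \tag{8}$$

Choose a grid point $u_s$ within $r/(2g)$ of $z-y_1$. Then $\|y_i+u_s-z\|\le r/g$ for all $i$. Every agent accepts $s$, so $s$ is a barrier for Step 2.

The integer $\underline a$ increases in at most $N-1$ of the $6N$ blocks. For such a block $j$, put $z_j=z$. Then $\|y_i+u_{\hat b_i}-z_j\|\le2r$.

In any other block $j$, Lemma 1**a**–**c** shows that all agents output the same index $\theta$, and that all members of some $\ell$-insulated set $S$ accept it. By (8),

$$d_i(y_1+u_\theta)\le\frac{3\sqrt n\,r}{2g},\qquad i\in S.$$

Assumption 1 then gives a point $z_j\in\mathcal X$ within $3\sqrt n\,r/(2g\mu)\le3r/32$ of $y_1+u_\theta$. By (8) again, $\|y_i+u_{\hat b_i}-z_j\|\le r/8$ for every $i$.

Let $z'$ be the average of the points $z_j$. It lies in $\mathcal X$ by convexity. The new working point of each agent is the average of $y_i+u_{\hat b_i}$ over the blocks, so its distance from $z'$ is at most $r/8+2r/6<r/2$. ∎
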